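\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{example}{Example}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\logn}{\log_{(n)}}

\begin{document}

\begin{center}
\textbf{\large On the minimaxity of best invariant estimators of a distribution function:
general losses, convex models, and a sharp iterated logarithm rate}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Jafari Jozani, Leblanc and Marchand (2013) proved that the best invariant estimator of a continuous
distribution function $F$ is minimax under the loss $\int\rho(\tau(d)-\tau(F))\,dF$ when $\rho'$ is
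bounded and $\tau$ is H\"older continuous. We prove minimaxity for every integrated loss that is
bounded or lower semicontinuous, and we show that, for a sample of size $n$, it already holds on one
explicit family with $n+1$ parameters. We then determine how much the model can be reduced. Under
Cram\'er--von Mises, entropy and other Bregman losses, restricting $F$ to have a density bounded by
$M$ on $[0,1]$ lowers the minimax risk by an amount of exact order $(\log\cdots\log M)^{-2}$, with
$n$ logarithms. For the same losses, the best invariant estimator is minimax on a convex model if and
only if the model can concentrate its mass on one side of a point of the extended line. Applications
include log-odds, monotone densities, normal mixtures and moment constraints.
\end{abstract}

\section{Introduction}

Let $X=(X_1,\ldots,X_n)$ be an i.i.d.\ sample from an unknown continuous distribution function (cdf)
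$F$, and let an estimate $d:\RR\to[0,1]$ be assessed by
\begin{equation}\label{loss-old}
\int_\RR \rho\big(\tau(d(t))-\tau(F(t))\big)\,H(F(t))\,dF(t),
\end{equation}
with $\rho$ bowl-shaped, $\tau$ strictly increasing and $H$ a weight. The problem is invariant under
increasing homeomorphisms of the line, and the study of its best invariant estimators goes back to
Aggarwal (1955). The Hunt--Stein theorem does not apply to this group, and minimaxity was a conjecture
until Yu and Chow (1991) and Yu (1992) settled it in Aggarwal's setting. Mohammadi and van Zwet (2002)
treated entropy loss, Ning and Xie (2007) Linex loss, and St\k{e}pie\'n-Baran (2010) strictly convex
$\rho$; see Yu and Phadia (1992) for Kolmogorov--Smirnov loss. Our starting point is Theorem~2 of
Jafari Jozani, Leblanc and Marchand (2013). It gives minimaxity among nonrandomized estimators for
$n\ge2$, $H\equiv1$, $\rho$ strictly bowl-shaped with a bounded derivative, and $\tau$ H\"older
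continuous on $[0,1]$. As those authors note, it does not cover the log-odds.

That theorem rests on the approximation result of Yu and Chow (1991): every estimator is nearly
invariant under the uniform distribution on a suitable measurable set. The set depends on the
estimator and can be very irregular. The argument therefore supplies no least favourable priors, and
it does not tell us whether minimaxity survives when $F$ is known to be smooth, to be concave, or to
have a bounded density. For such smaller models, the results we are aware of concern the limit
$n\to\infty$ (Kiefer and Wolfowitz, 1976; Millar, 1979).

In this paper, $n\ge1$ is fixed, and the theorem is strengthened in three ways.
\begin{enumerate}
\item[(i)] The smoothness conditions on $\rho$ and $\tau$ are removed, and the loss need not have the
form \eqref{loss-old}. One explicit sequence of priors, on a family with $n+1$ parameters, is least
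favourable for all these losses simultaneously (Theorem~\ref{thm-minimax}).
\item[(ii)] We find the order of the gain that comes from a bound on the density
(Theorem~\ref{thm-rate}). If $\FF_M$ is the set of distributions on $[0,1]$ with density at most $M$,
and $\logn$ is the $n$-fold iterate of the logarithm, then, for instance,
\begin{equation}\label{headline}
\frac1{6(n+2)}-\inf_d\sup_{F\in\FF_M}\EE_F\!\int(d-F)^2\,dF\;\asymp\;\frac1{(\logn M)^2},
\qquad M\to\infty .
\end{equation}
Here $1/\{6(n+2)\}$ is the risk of the best invariant estimator.
\item[(iii)] We characterize the convex models on which the best invariant estimator remains exactly
minimax (Theorem~\ref{thm-convex}).
\end{enumerate}

Several ideas are borrowed. Our priors make the order statistics nearly independent of their
probability integral transforms, which is an approximate form of the postulate of Hill (1968). The
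closest construction known to us is that of Gravin, Sun and Tang (2022), who made quantitative the
Ramsey-type reduction to comparison-based algorithms of Moran, Snir and Manber (1985). They build, by
repeated exponentiation, a random finite set of integers whose subsets reveal almost nothing about
their ranks, and they exhibit an iterated logarithm advantage in a game of guessing a rank. The height
of their tower grows with the size of the set, whereas we need an entire continuous distribution and a
height governed by the sample size alone. The squared sine prior on one coordinate is the device of
Levit (1980) and Bickel (1981). Our improved estimators extend the inadmissibility result of Brown
(1988), and use a monotone version of the colour reduction of Cole and Vishkin (1986).

Section~2 contains the priors and the general minimax theorem. Section~3 deals with dominating
estimators and bounded densities, and Section~4 with convex models and applications. Concluding
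remarks follow in Section~5, and the proofs are collected in the Appendix.

\section{Best invariant and minimax estimators for general losses}

\subsection{Preliminaries}

Let $\FF$ be the set of continuous cdf's on $\RR$, let $P_F$ be the measure with cdf $F$, and put
$N(t)=\#\{j\le n:X_j\le t\}$. We consider the losses
\begin{equation}\label{loss}
L(d,F)=\int_\RR \ell_{N(t)}\big(d(t),F(t)\big)\,dF(t),
\end{equation}
where $\ell_0,\ldots,\ell_n:[0,1]\times(0,1)\to[0,\infty]$ are Borel. The loss is called
\emph{regular} if each $\ell_i$ is either bounded, or lower semicontinuous in its first argument for
every value of the second.

An estimator is any jointly measurable function $d(\omega,X,t)$ with values in $[0,1]$, where $\omega$
is an independent random seed. Its risk is $R(d,F)=\EE_FL(d,F)$, and the minimax risk on a model
$\GG\subseteq\FF$ is
$$V(\GG)=\inf_d\sup_{F\in\GG}R(d,F).$$
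Monotonicity in $t$ is not required, so our lower bounds hold a fortiori for the usual class of
nonrandomized, nondecreasing estimators. The estimators in Corollary~\ref{cor-rho} and
Theorem~\ref{thm-dom} belong to that smaller class.

The variable $t$ in \eqref{loss} can be viewed as a further observation $X_{n+1}$. Let
$Z=(Z_0,\ldots,Z_n)$ be the increasing rearrangement of $X_1,\ldots,X_{n+1}$, and let $T_i=F(Z_i)$.
Then $T=(T_0,\ldots,T_n)$ is a vector of uniform order statistics, and
$T_i\sim\text{Beta}(i+1,n-i+1)$. The ranks are uniformly distributed and independent of $Z$, so
\begin{equation}\label{risk}
R(d,F)=\frac1{n+1}\sum_{i=0}^n\EE_F\,\ell_i\big(a_i(\xi,Z),T_i\big).
\end{equation}
Here $a_i(\xi,Z)$ is the value of $d$ at $t=Z_i$ when the sample consists of the other $Z_j$ in random
order, and $\xi$ collects that order and $\omega$.

The invariant estimators are the step functions $d(t)=u_{N(t)}$ (Aggarwal, 1955). By \eqref{risk},
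their risks are constant, with infimum
\begin{equation}\label{v}
v=\frac1{n+1}\sum_{i=0}^n v_i,\qquad v_i=\inf_{0\le a\le1}\EE\,\ell_i(a,T_i).
\end{equation}
If $u_i^*$ attains $v_i$ for every $i$, then $d^*(t)=u^*_{N(t)}$ is a best invariant estimator. We
always have $V(\GG)\le v$, and $d^*$ is minimax on $\GG$ exactly when equality holds.

\subsection{A least favourable sequence of priors}

For $\theta=(\theta_0,\ldots,\theta_n)\in[0,\infty)^{n+1}$ and $0<p<1$, define
\begin{equation}\label{tower}
q_0(p)=\theta_0+\log p,\qquad q_r(p)=\theta_r+\exp q_{r-1}(p),\quad r=1,\ldots,n,
\end{equation}
and let $F_\theta$ be the cdf with quantile function $Q_\theta=q_n$. For $n=1$, these are uniform
distributions; for $n=2$, $Q_\theta(p)=\theta_2+\exp(\theta_1+e^{\theta_0}p)$. Since $Q_\theta'\ge1$,
each $F_\theta$ has a density bounded by $1$.

Given $\lambda\ge1$, set $b_0=2\lambda$ and $b_r=\exp(3b_{r-1})$. Under the prior $\pi_\lambda$, the
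coordinates of $\theta$ are independent, $\theta_r$ is uniform on $[0,b_r]$ for $r\ge1$, and
$\theta_0$ has density $\varphi^2$, where
$$\varphi(s)=\sqrt{2/\lambda}\,\sin\{\pi(s-\lambda)/\lambda\}\,\II(\lambda\le s\le2\lambda).$$
The Bayes risk is denoted by $r_\lambda=\inf_d\int R(d,F_\theta)\,\pi_\lambda(d\theta)$. We also write
$$A_\lambda=\{p\in(0,1)^{n+1}:p_i-p_{i-1}\ge e^{-\lambda/2},\ i=1,\ldots,n\},\qquad
\Lambda(p)=\log(p_n-p_{n-1}).$$
The next lemma says that, up to an exponentially small error, $Z$ reveals no more about $T$ than the
single number $\theta_0+\Lambda(T)$ does.

\begin{lemma}\label{lem-prior}
For $\lambda\ge\lambda_0(n)$, there are a function $\psi:\RR\to[0,\infty)$, a probability measure
$\nu$ on $\RR^n$, and a continuous map $S$ from $\RR\times\RR^n$ into the increasing vectors of
$\RR^{n+1}$, with the following properties.
\begin{enumerate}
\item[(a)] $\psi\le\varphi$, $\psi$ is Lipschitz with constant $5\lambda^{-3/2}$, and
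$\int\psi^2\ge1-e^{-\lambda/2}$.
\item[(b)] For every $p\in A_\lambda$ and every Borel function $f\ge0$,
$$\int f\big(Q_\theta(p_0),\ldots,Q_\theta(p_n)\big)\,\pi_\lambda(d\theta)\ \ge\
\iint f\big(S(s,w)\big)\,\psi\big(s-\Lambda(p)\big)^2\,ds\,\nu(dw).$$
\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{pf-prior}.
\end{proof}

To obtain second order bounds, we say that the loss satisfies the \emph{variance condition} if the
minimizers $u_i^*$ exist, $\ell_i(u_i^*,T_i)$ is square integrable, and there is a constant $K_0$ with
the following property. For every $i$ and $a$, either $\ell_i(a,\cdot)\equiv\infty$, or
$f_{i,a}=\ell_i(a,T_i)-\ell_i(u_i^*,T_i)$ is square integrable and
\begin{equation}\label{varcond}
\|f_{i,a}\|_2\le K_0\big(\sqrt{\EE f_{i,a}}+\EE f_{i,a}\big).
\end{equation}

\begin{lemma}\label{lem-bayes}
Let $\lambda\ge\lambda_0(n)$.
\begin{enumerate}
\item[(a)] If $\ell_i\le K$ for all $i$, then $r_\lambda\ge v-C_nK/\lambda$, with $C_n$ depending
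only on $n$.
\item[(b)] Under the variance condition, $r_\lambda\ge v-C/\lambda^2$, with $C$ depending only on $n$
and the loss.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{pf-bayes}.
\end{proof}

\subsection{The minimax theorem}

\begin{thm}\label{thm-minimax}
For every $n\ge1$ and every regular loss,
$$V(\FF)=V\big(\{F_\theta:\theta\in[0,\infty)^{n+1}\}\big)=\lim_{\lambda\to\infty}r_\lambda=v,$$
the value $v=\infty$ included. Hence a best invariant estimator is minimax, among all randomized
estimators, on every model that contains the family \eqref{tower}.
\end{thm}
\begin{proof}
See Section~\ref{pf-minimax}.
\end{proof}

\begin{cor}\label{cor-rho}
Let $\rho:\RR\to[0,\infty)$ be nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, with
$\rho(\pm\infty)$ defined as limits. Let $\tau:[0,1]\to[-\infty,\infty]$ be continuous and strictly
increasing, let $H:(0,1)\to(0,\infty)$ be Borel, and let $c_0,\ldots,c_n>0$. For
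$\ell_i(a,p)=c_i\,\rho(\tau(a)-\tau(p))H(p)$, the conclusions of Theorem~\ref{thm-minimax} hold. If
$v<\infty$, there is a best invariant, and thus minimax, estimator with $u_0^*\le\cdots\le u_n^*$.
\end{cor}
\begin{proof}
See Section~\ref{pf-minimax}.
\end{proof}

The corollary contains Theorems 2 and 3 of Jafari Jozani, Leblanc and Marchand (2013). Their balanced
losses, with invariant target and weights, are also of the form \eqref{loss}. On the full model $\FF$,
much of the gain in generality is due to a truncation step that could equally be combined with the
theorem of Yu and Chow (1991). The reduction to \eqref{tower}, and the lower bounds on minimax risks
in Sections 3 and 4, depend on Lemma~\ref{lem-prior}.

\begin{example}(Odds and log-odds)\label{ex-odds}
Take $\ell_i(a,p)=(\tau(a)-\tau(p))^2$ with $\tau(p)=\log\{p/(1-p)\}$. The best invariant estimator,
given by $\tau(u_i^*)=\EE\tau(T_i)=\sum_{j=1}^{i}j^{-1}-\sum_{j=1}^{n-i}j^{-1}$, is minimax. For the
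odds $\tau(p)=p/(1-p)$ and $\rho(z)=|z|^r$, the best invariant estimator is minimax with finite risk
when $0<r<1$. When $r\ge1$, we have $v_n=\infty$, so every estimator, invariant or not, has infinite
maximum risk.
\end{example}

\begin{example}(The variance condition)\label{ex-var}
Let $\ell_i(a,p)=(\tau(a)-\tau(p))^2$, with $\tau$ as in Corollary~\ref{cor-rho} and
$\int_0^1\tau^4<\infty$. When $\tau(a)$ is finite, $e=\EE f_{i,a}=(\tau(a)-\tau(u_i^*))^2$ and
$\EE f_{i,a}^2=e^2+4e\operatorname{Var}\tau(T_i)$, so \eqref{varcond} holds. This includes the
log-odds. The condition also holds for $\ell_i(a,p)=|a-p|^r$, $r\ge1$. In that case
$|f_{i,a}|\le r|a-u_i^*|$, while $a\mapsto\EE f_{i,a}$ is convex, with second derivative bounded away
from zero near $u_i^*$.
\end{example}

\section{Dominating estimators and bounded densities}

By a \emph{Bregman loss}, we mean \eqref{loss} with all $\ell_i$ equal to
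$$\ell(a,p)=\int_p^a\kappa(s)(s-p)\,ds,$$
where $\kappa$ is continuous and positive on $(0,1)$, and $\int_0^1\ell(1/2,p)^2\,dp<\infty$. The
choice $\kappa\equiv2$ gives Cram\'er--von Mises loss, $\kappa(s)=s^{-2}$ gives the entropy loss
$p/a+\log(a/p)-1$, and $\kappa(s)=1/\{s(1-s)\}$ gives the Kullback--Leibler divergence between
Bernoulli laws. By Fatou's lemma, $\ell$ is jointly lower semicontinuous. If $\chi$ is an
antiderivative of $\kappa$, then
\begin{equation}\label{breg}
\ell(a,p)-\ell(u,p)=\ell(a,u)-\{\chi(a)-\chi(u)\}(p-u),
\end{equation}
so that $u_i^*=\EE T_i=(i+1)/(n+2)$. We put $\beta=1/\{2(n+2)\}$ and
$\kappa_0=\min_{[\beta,1-\beta]}\kappa$.

\subsection{A class of dominating estimators}

Fix a partition of $\RR$ into intervals $J_0<\cdots<J_{k-1}$, $k\ge2$, and let $\iota(x)=j$ for
$x\in J_j$. Set $k_0=k$ and $k_r=1+\lceil\log_2k_{r-1}\rceil$. For integers $a,b\ge0$, define
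$$\delta(a,b)=\min\{j\ge0:\lfloor a/2^j\rfloor\ge\lfloor b/2^j\rfloor\}.$$
This is $0$ when $a\ge b$, and otherwise it is the position of the leading binary digit in which $a$
and $b$ differ. We build lists $\HH_r$ of $2^r$ functions $h$ on $\RR^{r+1}$, each carrying a sign
$s_h$. The list $\HH_0$ consists of $\iota$, with sign $+1$. Each $h\in\HH_{r-1}$ gives rise to two
members of $\HH_r$:
\begin{align*}
h^+(z_0,\ldots,z_r)&=\delta\big(h(z_0,\ldots,z_{r-1}),\,h(z_1,\ldots,z_r)\big),& s_{h^+}&=-s_h,\\
h^-(z_0,\ldots,z_r)&=\delta\big(h(z_1,\ldots,z_r),\,h(z_0,\ldots,z_{r-1})\big),& s_{h^-}&=s_h.
\end{align*}
Finally, let $\gamma_0=\gamma_n=3$, $\gamma_i=4$ for $0<i<n$, and
$$g=\sum_{h\in\HH_n}s_h\,h,\qquad B=2^nk_n,\qquad \alpha(F)=1-\sum_{j=0}^{k-1}P_F(J_j)^{n+1}.$$

\begin{lemma}\label{lem-g}
For each $i$, the function $(-1)^ig$ is nondecreasing in $z_i$. Moreover $|g|\le B$ and, for every
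$F\in\FF$,
\begin{equation}\label{cov}
\EE_F\,g(Z)^2\le B^2\alpha(F),\qquad
\sum_{i=0}^n(-1)^i\gamma_i\,\EE_F\big[g(Z)(T_i-\EE T_i)\big]\ge\frac{\alpha(F)}{n+2}.
\end{equation}
\end{lemma}
\begin{proof}
See Section~\ref{pf-g}.
\end{proof}

Thus a statistic of size only about $\logn k$ is correlated with $T$ under every $F$ that charges more
than one interval. Let $Y_1<\cdots<Y_n$ be the ordered sample, with $Y_0=-\infty$ and
$Y_{n+1}=\infty$, and define $\tilde d$ for $Y_i\le t<Y_{i+1}$ by
\begin{equation}\label{dtilde}
\chi(\tilde d(t))=\chi(u_i^*)+\eta\,(-1)^i\gamma_i\,g(Y_1,\ldots,Y_i,t,Y_{i+1},\ldots,Y_n),
\end{equation}
where $\eta=\kappa_0/\{32(n+1)(n+2)B^2\}$.

\begin{thm}\label{thm-dom}
Under a Bregman loss, $\tilde d$ is well defined, nondecreasing in $t$, and takes values in $(0,1)$.
For every $F\in\FF$,
$$R(\tilde d,F)\le v-\frac{\kappa_0}{4^{n+3}(n+1)^2(n+2)^2}\cdot\frac{\alpha(F)}{k_n^2}.$$
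In particular, $\tilde d$ is minimax on $\FF$ and dominates $d^*$.
\end{thm}
\begin{proof}
See Section~\ref{pf-dom}.
\end{proof}

\subsection{The exact order of the gain from a density bound}

Recall that $\FF_M$ consists of the distributions on $[0,1]$ with density at most $M$. On this model,
the priors $\pi_\lambda$ and the estimators \eqref{dtilde} give matching bounds.

\begin{thm}\label{thm-rate}
Let $n\ge1$. For every regular loss, $V(\FF_M)\to v$ as $M\to\infty$. Furthermore, there are positive
constants $c$ and $C$, depending only on $n$ and the loss, such that the following hold for
$M\ge M_0(n)$.
\begin{enumerate}
\item[(a)] For a bounded loss, $v-V(\FF_M)\le C/\logn M$.
\item[(b)] Under the variance condition, $v-V(\FF_M)\le C/(\logn M)^2$.
\item[(c)] For a Bregman loss,
$$\frac{c}{(\logn M)^2}\ \le\ v-V(\FF_M)\ \le\ \frac{C}{(\logn M)^2}.$$
The gain on the left is achieved by a nonrandomized, nondecreasing estimator that is minimax on $\FF$.
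\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{pf-rate}.
\end{proof}

For $\kappa\equiv2$, we have $v=(n+1)^{-1}\sum_i\operatorname{Var}T_i=1/\{6(n+2)\}$, and part (c) is
\eqref{headline}.

\begin{rem}
The order in (a) cannot be improved for general bounded losses. Take
$\ell_i(a,p)=1-a(p-\EE T_i)$, for which $v=1$. Use \eqref{dtilde} with $\chi(a)=a$, $u_i^*=\EE T_i$
and $\eta=\beta/(8B)$. By \eqref{risk} and \eqref{cov}, the risk is at most
$1-\eta\alpha(F)/\{(n+1)(n+2)\}$. With the partition of Section~\ref{pf-rate}, this is at most
$1-c/\logn M$ on $\FF_M$.
\end{rem}

\section{Convex models and applications}

We say that a model $\GG\subseteq\FF$ has the \emph{concentration property} if one of the following
holds:
\begin{itemize}
\item for some $x_0\in[-\infty,\infty)$, $\ \sup_{F\in\GG}P_F((x_0,x))=1$ for every real $x>x_0$;
\item for some $x_0\in(-\infty,\infty]$, $\ \sup_{F\in\GG}P_F((x,x_0))=1$ for every real $x<x_0$.
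\end{itemize}

\begin{thm}\label{thm-convex}
For a nonempty convex model $\GG\subseteq\FF$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\GG$ has the concentration property.
\item[(b)] $V(\GG)=v$ for every $n\ge1$ and every loss \eqref{loss} with jointly lower semicontinuous
$\ell_i$.
\item[(c)] The best invariant estimator is minimax on $\GG$ for some $n\ge1$ and some Bregman loss.
\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{pf-convex}.
\end{proof}

Part (b) includes \eqref{loss-old} whenever $\rho$, $\tau$ and $H$ are as in Corollary~\ref{cor-rho}
with $\rho$ and $H$ continuous.

\begin{example}(Shape constraints and mixtures)
The concentration property holds, with $x_0=0$, for the nonincreasing densities on $(0,1)$ and for
the finite mixtures of exponential distributions. It holds, with $x_0=\infty$, for the finite mixtures
of $N(\mu,1)$ distributions. On each of these models, the best invariant estimator is exactly minimax
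at every sample size. For concave cdf's, this is a finite sample counterpart of the asymptotic theorem
of Kiefer and Wolfowitz (1976).
\end{example}

\begin{example}(Known moments and known quantiles)
The continuous distributions with mean $0$ and variance $1$ form a convex model with the concentration
property. To see this, spread mass $1-\epsilon$ uniformly on $(0,\epsilon)$, and give mass $\epsilon$
to the normal law that produces the required moments. Knowing the mean and the variance therefore
leaves the minimax risk unchanged. In contrast, the property fails if the median is known, and the
minimax risk is then strictly smaller than $v$ for every $n$ and every Bregman loss.
\end{example}

\begin{rem}
Convexity cannot be omitted. The model $\{N(\mu,1):\mu\in\RR\}$ has the concentration property. Under
Cram\'er--von Mises loss, consider the conditional expectation of $F(X_{n+1})$ given the differences
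$X_j-X_{n+1}$. It defines the estimator $\Phi\big(n(t-\bar X)/\sqrt{(n+1)(n+2)}\big)$, with $\Phi$ the
standard normal cdf. Its risk is constant on the model, and is strictly below $v$ because
$d^*(X_{n+1})$ is a different function of the same differences.
\end{rem}

\section{Concluding remarks}

Minimaxity of the best invariant estimator requires neither a smooth loss nor irregular distributions.
It does require distributions on widely separated scales. Under a Bregman loss, the minimax risk on
$\FF_M$ comes within $\epsilon$ of $v$ only when $M$ is a tower of $n$ exponentials topped by a
multiple of $\epsilon^{-1/2}$, and such a tower suffices.

Our lower bounds on minimax risks apply to general integrated losses, but the matching bound in
Theorem~\ref{thm-rate}(c) and the necessity of the concentration property are proved only for Bregman
losses. We do not know whether they extend to $(\tau(a)-\tau(p))^2$ for every $\tau$. The constants
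have not been optimized, and we have not determined whether $(\logn M)^2\{v-V(\FF_M)\}$ has a limit.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem-prior}}\label{pf-prior}

Let $\Theta=[\lambda,2\lambda]\times\prod_{r=1}^n[0,b_r]$, $\Delta=e^{\lambda/2}$ and
$\epsilon=e^{-\lambda}$. All $O(\cdot)$ terms below are uniform in $\theta\in\Theta$ and
$p\in A_\lambda$, with constants depending only on $n$, and $\lambda$ is large in terms of $n$.

\medskip\noindent\emph{Step 1: new coordinates for the data.}
For $z\in\RR^{n+1}$, define a triangular array $y_{r,i}$, $0\le r\le n$, $n-r\le i\le n$, by
$$y_{n,i}=z_i,\qquad y_{r-1,i}=\log(y_{r,i}-y_{r,i-1}).$$
Let $\Omega$ be the open set on which all these logarithms have positive arguments, and let
$\Psi(z)=(w_0,\ldots,w_n)$ with $w_r=y_{r,n-r}$. Starting from any $w\in\RR^{n+1}$, the relations
$y_{r,i}=y_{r,i-1}+\exp y_{r-1,i}$ determine the array. Hence $\Psi$ is a diffeomorphism of $\Omega$
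onto $\RR^{n+1}$, and we take $S=\Psi^{-1}$. The coordinate $w_{n-i}$ depends only on
$z_0,\ldots,z_i$, and $\partial w_{n-i}/\partial z_i=\exp(-\sum_{r=n-i}^{n-1}y_{r,i})$. Therefore
\begin{equation}\label{jac1}
|\det D\Psi(z)|=\exp\Big(-\sum_{r=0}^{n-1}\sum_{i=n-r}^ny_{r,i}\Big).
\end{equation}

\medskip\noindent\emph{Step 2: the array recovers the levels of the tower.}
Fix $p\in A_\lambda$. For $\theta\in\Theta$, put $x_{r,i}=q_r(p_i)$ and $z_i=x_{n,i}$. We have
$x_{1,i}-x_{1,i-1}=e^{\theta_0}(p_i-p_{i-1})\ge\Delta$. Since $x_{r,i}\ge0$ for $r\ge1$,
exponentiation does not decrease these gaps, so
\begin{equation}\label{gaps}
x_{r,i}-x_{r,i-1}\ge\Delta,\qquad 1\le r,i\le n.
\end{equation}
For $r\ge2$, it follows that
$$\log(x_{r,i}-x_{r,i-1})=x_{r-1,i}+\log\big(1-e^{x_{r-1,i-1}-x_{r-1,i}}\big)
=x_{r-1,i}+O(e^{-\Delta}),$$
while $\log(x_{1,n}-x_{1,n-1})=\theta_0+\Lambda(p)$. If row $r\ge1$ of the array $y$ is within
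$O(e^{-\Delta})$ of row $r$ of $x$, then by \eqref{gaps} its differences are positive, and their
logarithms are within $O(e^{-\Delta})$ of those for $x$. Downward induction on $r$ shows that
$z\in\Omega$ and
\begin{equation}\label{recover}
y_{r,i}=x_{r,i}+O(e^{-\Delta})\quad(r\ge1),\qquad y_{0,n}=\theta_0+\Lambda(p)+O(e^{-\Delta}).
\end{equation}
Also, by induction on $r$,
\begin{equation}\label{size}
q_r\le2b_r\quad(r\ge0),\qquad \exp q_{r-1}\le e^{2b_{r-1}}\le e^{-2\lambda}b_r\quad(r\ge1).
\end{equation}
Let $W(\theta)=\Psi(z)$, which is smooth on a neighbourhood of $\Theta$. From \eqref{recover} and
\eqref{size},
\begin{equation}\label{near}
|W_0(\theta)-\theta_0-\Lambda(p)|\le\epsilon,\qquad
|W_r(\theta)-\theta_r|\le\epsilon b_r\quad(1\le r\le n).
\end{equation}

\medskip\noindent\emph{Step 3: the Jacobian of $W$.}
We have $\partial z_i/\partial\theta_j=\exp(\sum_{r=j}^{n-1}x_{r,i})$. Summing over the permutations
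$\sigma$ of $\{0,\ldots,n\}$ gives
$$\det\frac{\partial z}{\partial\theta}
=\sum_\sigma\operatorname{sgn}(\sigma)\exp\Big(\sum_{r=0}^{n-1}\sum_{j=0}^rx_{r,\sigma(j)}\Big).$$
For $1\le r\le n-1$, the inner sum is largest when $\sigma(\{0,\ldots,r\})=\{n-r,\ldots,n\}$, and by
\eqref{gaps} it is otherwise smaller by at least $\Delta$. Exactly two permutations attain all these
maxima: those with $\{\sigma(0),\sigma(1)\}=\{n-1,n\}$ and $\sigma(j)=n-j$ for $j\ge2$. (For $n=1$,
there are no others.) Put $\Pi=\exp(\sum_{r=1}^{n-1}\sum_{i=n-r}^nx_{r,i})$. The two permutations have
opposite signs and together contribute $\pm e^{\theta_0}(p_n-p_{n-1})\Pi$. Every other term is at most
$e^{\theta_0}\Pi e^{-\Delta}$ in absolute value. As $p_n-p_{n-1}\ge1/\Delta$,
$$\Big|\det\frac{\partial z}{\partial\theta}\Big|
=e^{\theta_0+\Lambda(p)}\,\Pi\,\{1+O(\Delta e^{-\Delta})\}.$$
Multiplying by \eqref{jac1} and using \eqref{recover}, we find
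\begin{equation}\label{jac2}
1-\epsilon\le|\det DW(\theta)|\le1+\epsilon,\qquad\theta\in\Theta.
\end{equation}

\medskip\noindent\emph{Step 4: a lower bound for the density of $W$.}
Let $\nu$ be the uniform distribution on $\Theta'=\prod_{r=1}^n[\epsilon b_r,(1-\epsilon)b_r]$, and let
$$\psi=(1-2\epsilon)^{n/2}(1+\epsilon)^{-1/2}(\varphi-\epsilon)_+ .$$
The Lipschitz constant of $\varphi$ is $\pi\sqrt2\,\lambda^{-3/2}\le\min(1,5\lambda^{-3/2})$, and
$\int(\varphi-\epsilon)_+^2\ge1-2\epsilon\int\varphi\ge1-2\epsilon\sqrt\lambda$. This proves (a).

Let $w\in\RR^{n+1}$ satisfy $\psi(w_0-\Lambda(p))>0$ and $(w_1,\ldots,w_n)\in\Theta'$. Then
$w_0-\Lambda(p)\in[\lambda+\epsilon,2\lambda-\epsilon]$. By \eqref{near}, the continuous map
$\theta\mapsto\theta+w-W(\theta)$ sends $\Theta$ into itself. Brouwer's theorem yields
$\theta\in\Theta$ with $W(\theta)=w$, and \eqref{near} gives
$\varphi(\theta_0)\ge\varphi(w_0-\Lambda(p))-\epsilon$ at this point. By the change of variables
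formula with multiplicities and \eqref{jac2}, the density of $W$ under $\pi_\lambda$ at $w$ is
$$\sum_{\theta\in\Theta:\,W(\theta)=w}\frac{\varphi(\theta_0)^2}{b_1\cdots b_n\,|\det DW(\theta)|}
\ \ge\ \frac{\{\varphi(w_0-\Lambda(p))-\epsilon\}^2}{(1+\epsilon)\,b_1\cdots b_n}
=\frac{\psi(w_0-\Lambda(p))^2}{\operatorname{vol}(\Theta')}.$$
Since $z=S(W(\theta))$, part (b) follows. \qed

\subsection{Proof of Lemma \ref{lem-bayes}}\label{pf-bayes}

In the Bayesian model, $Z_i=Q_\theta(T_i)$, with $\theta$, $T$ and $\xi$ independent. Put
$\psi_s=\psi(s-\Lambda(T))\,\II(T\in A_\lambda)$. Apply Lemma~\ref{lem-prior}(b) to \eqref{risk}
conditionally on $(T,\xi)$, and then hold $\xi$ and $w$ fixed. It is thus enough to bound
$$I_i=\int_\RR\EE\big[\ell_i(a(s),T_i)\,\psi_s^2\big]\,ds$$
from below, uniformly over measurable $a:\RR\to[0,1]$.

Let $D=\max_{1\le j\le n}\log\{1/(T_j-T_{j-1})\}$. Each spacing is $\text{Beta}(1,n+1)$, so
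$P(D>x)\le n(n+1)e^{-x}$, and $D$ has moments of all orders. Write $\psi_s=\psi(s)+\zeta_s$. Then
\begin{equation}\label{zeta}
|\zeta_s|\le5\lambda^{-3/2}D.
\end{equation}
When $T\in A_\lambda$, this is the Lipschitz bound. Otherwise, it holds because $D>\lambda/2$ and
$|\zeta_s|=\psi(s)\le\sqrt{2/\lambda}$.

(a) We have $\psi_s^2\ge\psi(s)^2-2\psi(s)|\zeta_s|$ and $\int\psi\le\sqrt\lambda$. Hence
$I_i\ge v_i(1-e^{-\lambda/2})-10K\,\EE D/\lambda$, and the claim follows since $v_i\le K$.

(b) Write $\ell^*=\ell_i(u_i^*,T_i)$. By Fubini's theorem and the Cauchy--Schwarz inequality,
\begin{equation}\label{mainterm}
\int\EE[\ell^*\psi_s^2]\,ds=\EE[\ell^*\,\II(T\in A_\lambda)]\int\psi^2\ \ge\ v_i-Ce^{-\lambda/4}.
\end{equation}
Put $m=5\lambda^{-3/2}\|D\|_4$, so that $\|\zeta_s\|_2\le\|\zeta_s\|_4\le m$ by \eqref{zeta}. We claim
that
\begin{equation}\label{excess}
\EE[f_{i,a}\psi_s^2]\ge-Cm^2\qquad\text{for all $a$ and $s$.}
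\end{equation}
This is clear when $\ell_i(a,\cdot)\equiv\infty$. In the other case, note that $f_{i,a}\ge-\ell^*$. If
$\psi(s)\le4K_0m$, then $\EE[f_{i,a}\psi_s^2]\ge-\|\ell^*\|_2(4K_0+1)^2m^2$. If $\psi(s)>4K_0m$, set
$e=\EE f_{i,a}\ge0$, expand the square and use \eqref{varcond}:
\begin{align*}
\EE[f_{i,a}\psi_s^2]&\ge\psi(s)^2e-2K_0m\,\psi(s)(\sqrt e+e)-\|\ell^*\|_2m^2\\
&\ge\tfrac12\psi(s)^2e-2K_0m\,\psi(s)\sqrt e-\|\ell^*\|_2m^2\ \ge\ -(2K_0^2+\|\ell^*\|_2)m^2.
\end{align*}
This proves \eqref{excess}. Since $-\lambda/2\le\Lambda\le0$ on $A_\lambda$, $\psi_s$ vanishes unless
$s\in[\lambda/2,2\lambda]$. Integrating \eqref{excess} over this interval, with $a=a(s)$, and adding
\eqref{mainterm}, we obtain $I_i\ge v_i-C/\lambda^2$. \qed

\subsection{Proofs of Theorem \ref{thm-minimax} and Corollary \ref{cor-rho}}\label{pf-minimax}

We begin with an observation. Suppose that $0\le\ell_i^K\uparrow\ell_i$ as $K\to\infty$, with each
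$\ell_i^K$ Borel and lower semicontinuous in $a$. Then
\begin{equation}\label{dini}
\inf_a\EE\,\ell_i^K(a,T_i)\ \uparrow\ v_i.
\end{equation}
Indeed, let $c\le v_i$ be the limit. By Fatou's lemma, $a\mapsto\EE\ell_i^K(a,T_i)$ is lower
semicontinuous, so the sets $\{a:\EE\ell_i^K(a,T_i)\le c\}$ are nonempty, compact and decreasing. At a
common point $a$, monotone convergence gives $v_i\le\EE\ell_i(a,T_i)\le c$.

For a regular loss, take $\ell_i^K=\min(\ell_i,K)$, and let $v^K$ be the corresponding value of
\eqref{v}. Then $v^K\uparrow v$, by \eqref{dini} for the semicontinuous $\ell_i$ and trivially for the
bounded ones. Lemma~\ref{lem-bayes}(a) gives $r_\lambda\ge v^K-C_nK/\lambda$, whence
$\liminf r_\lambda\ge v$. Since $r_\lambda\le V(\{F_\theta\})\le V(\FF)\le v$, the theorem follows.

For the corollary, replace $\rho$ by its lower semicontinuous envelope. This gives a regular loss that
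is no larger than the original one. The envelope differs from $\rho$ at countably many real points at
most, and $\tau(T_i)$ has no atoms, so $\EE\ell_i(a,T_i)$ is unchanged for every $a$. Thus the
conclusions of the theorem carry over, and the infima $v_i$ are attained.

The ordering follows from the monotone likelihood ratio argument of Karlin and Rubin (1956). Suppose
that $v<\infty$ and $a=u_{i+1}^*<a'=u_i^*$, and put
$$f(p)=H(p)\{\rho(\tau(a)-\tau(p))-\rho(\tau(a')-\tau(p))\}.$$
The expression in braces is finite, nonpositive for $p\le a$, nonnegative for $p\ge a'$, and
nondecreasing in between. Hence there is $p_0\in[0,1]$ with $f\le0$ on $(0,p_0)$ and $f\ge0$ on
$(p_0,1)$. Optimality of $a'$ gives $\EE f^+(T_i)\ge\EE f^-(T_i)$. The ratio of the density of
$T_{i+1}$ to that of $T_i$ is increasing, so also $\EE f^+(T_{i+1})\ge\EE f^-(T_{i+1})$. Therefore
$a'$ attains $v_{i+1}$. Replacing $u_{i+1}^*$ by $\max(u_i^*,u_{i+1}^*)$ for $i=0,\ldots,n-1$ in turn
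completes the proof. \qed

\subsection{Proof of Lemma \ref{lem-g}}\label{pf-g}

The function $\delta(a,b)$ is nonincreasing in $a$ and nondecreasing in $b$. We claim that
\begin{equation}\label{alt}
s_h(-1)^ih\ \text{ is nondecreasing in } z_i,\qquad h\in\HH_r,\quad 0\le i\le r.
\end{equation}
This holds for $\iota$. If it holds for $h\in\HH_{r-1}$, then, as functions of $z_i$,
$h(z_0,\ldots,z_{r-1})$ is weakly monotone in the direction $s_h(-1)^i$, and $h(z_1,\ldots,z_r)$ in the
opposite direction. This gives \eqref{alt} for $h^+$ and $h^-$, and the first assertion of the lemma
follows.

By induction, the members of $\HH_r$ take values in $\{0,\ldots,k_r-1\}$, so $|g|\le B$. Since
$\delta(a,a)=0$, $g$ vanishes when all its arguments lie in one interval $J_j$. This proves the first
inequality in \eqref{cov}.

We next show that, for integers $a,b,c\ge0$,
\begin{equation}\label{cv}
\delta(a,b)=\delta(b,c)\ \text{ and }\ \delta(b,a)=\delta(c,b)\quad\Longrightarrow\quad a=b=c.
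\end{equation}
If $\delta(a,b)=j\ge1$, then $\lfloor a/2^{j-1}\rfloor$ is even and $\lfloor b/2^{j-1}\rfloor$ is odd.
So $\delta(a,b)=\delta(b,c)$ is possible only if both are zero, that is, if $a\ge b\ge c$. In the same
way, the second equality forces $c\ge b\ge a$.

Now let $z_0<\cdots<z_{n+1}$ be $n+2$ points, not all in one interval, and let $z^{(j)}$ be the vector
obtained by deleting $z_j$. For every $r\le n$, there is $h\in\HH_r$ such that the sequence
$h(z_j,\ldots,z_{j+r})$, $j=0,\ldots,n+1-r$, is not constant. For $r=0$, this is our assumption. If it
holds for some $r<n$, the sequence has three consecutive terms that are not all equal, and by
\eqref{cv} one of $h^+$ and $h^-$ has the property at level $r+1$. Hence
$|h(z^{(0)})-h(z^{(n+1)})|\ge1$ for some $h\in\HH_n$. The vectors $z^{(i)}$ and $z^{(i+1)}$ differ only
in coordinate $i$, where the first is larger. By \eqref{alt} and the triangle inequality,
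\begin{equation}\label{pointwise}
\sum_{i=0}^n(-1)^i\{g(z^{(i)})-g(z^{(i+1)})\}
=\sum_{h\in\HH_n}\sum_{i=0}^n\big|h(z^{(i)})-h(z^{(i+1)})\big|\ \ge\ 1.
\end{equation}
If all the points lie in one interval, the left side is zero.

Let $\hat Z$ be the ordered vector of $n+2$ independent observations from $F$. They fail to lie in one
interval with probability at least $\alpha(F)$. With $T_{-1}=0$ and $T_{n+1}=1$, integrating out the
deleted coordinate gives
$$\EE_F\,g(\hat Z^{(j)})=(n+2)\,\EE_F\big[g(Z)(T_j-T_{j-1})\big],\qquad j=0,\ldots,n+1.$$
Taking expectations in \eqref{pointwise}, we get
$$(n+2)\,\EE_F\Big[g(Z)\sum_{i=0}^n(-1)^i(2T_i-T_{i-1}-T_{i+1})\Big]\ge\alpha(F).$$
The mean $\EE T_i=(i+1)/(n+2)$ is affine in $i$ for $-1\le i\le n+1$, so each $T_i$ in the sum may be
centred. The centred $T_{-1}$ and $T_{n+1}$ vanish, and the sum becomes
$\sum_{i=0}^n(-1)^i\gamma_i(T_i-\EE T_i)$. This is the second inequality in \eqref{cov}. \qed

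\subsection{Proof of Theorem \ref{thm-dom}}\label{pf-dom}

We have $|\eta\gamma_ig|\le4\eta B<\kappa_0\beta$, and $\chi'\ge\kappa_0$ on
$[u_i^*-\beta,u_i^*+\beta]$. Hence \eqref{dtilde} has a unique solution $a_i$, and
$|a_i-u_i^*|\le4\eta|g|/\kappa_0<\beta$. By Lemma~\ref{lem-g}, $\tilde d$ is nondecreasing on each
$[Y_i,Y_{i+1})$. Since $u_{i+1}^*-u_i^*=2\beta$, it is nondecreasing on $\RR$. Moreover,
$$\ell(a_i,u_i^*)\le|a_i-u_i^*|\,|\chi(a_i)-\chi(u_i^*)|\le16\eta^2g^2/\kappa_0.$$
Combining \eqref{risk}, \eqref{breg} and \eqref{cov}, we obtain
\begin{align*}
R(\tilde d,F)-v&=\frac1{n+1}\sum_{i=0}^n
\EE_F\big[\ell(a_i,u_i^*)-\eta(-1)^i\gamma_i\,g(Z)(T_i-u_i^*)\big]\\
&\le\alpha(F)\Big\{\frac{16\eta^2B^2}{\kappa_0}-\frac{\eta}{(n+1)(n+2)}\Big\}
=-\frac{\kappa_0\,\alpha(F)}{64(n+1)^2(n+2)^2B^2}.
\end{align*}
This is the stated bound. Minimaxity follows from Theorem~\ref{thm-minimax}. \qed

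\subsection{Proof of Theorem \ref{thm-rate}}\label{pf-rate}

Take $\lambda=\frac18\logn M$. Since $4b_0=8\lambda$ and $4b_r\le\exp(4b_{r-1})$, we have $4b_n\le M$.
By \eqref{size}, $\pi_\lambda$ is carried by distributions on $[0,M]$ with density at most $1$.
Dividing the observations by $M$ maps these into $\FF_M$ and does not change the Bayes risk. Hence
$V(\FF_M)\ge r_\lambda$. The first assertion now follows from Theorem~\ref{thm-minimax}, and (a) and
(b) from Lemma~\ref{lem-bayes}.

For the upper bound in (c), we verify the variance condition. By \eqref{breg}, $\ell(u,\cdot)$ is
square integrable for all $u\in(0,1)$. If $a\in\{0,1\}$ and $\chi(a)$ is infinite, then
$\ell(a,\cdot)\equiv\infty$. Otherwise, with $u=u_i^*$, \eqref{breg} gives
$$e=\EE f_{i,a}=\ell(a,u),\qquad \|f_{i,a}\|_2\le e+\int_I\kappa,$$
where $I$ is the interval between $u$ and $a$. Recall that $e=\int_I\kappa(s)|s-u|\,ds$. The part of
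$I$ within distance $\beta$ of $u$ therefore has length at most $\sqrt{2e/\kappa_0}$, and $\kappa$ is
bounded there by $\max_{[\beta,1-\beta]}\kappa$. The integral of $\kappa$ over the rest of $I$ is at
most $e/\beta$. This proves \eqref{varcond}.

For the lower bound in (c), partition $\RR$ at the points $j/k$, $j=1,\ldots,k-1$, with
$k=\lceil2M\rceil$. For $F\in\FF_M$, each interval has probability at most $1/2$, so
$\alpha(F)\ge1/2$. Since $k_n\le C\logn M$ for large $M$, Theorem~\ref{thm-dom} gives the result. \qed

\subsection{Proof of Theorem \ref{thm-convex}}\label{pf-convex}

\emph{(a) implies (b).} The functions
$$\ell_i^K(a,p)=\min\Big\{K,\ \inf_{a',p'}\big[\ell_i(a',p')+K|a-a'|+K|p-p'|\big]\Big\}$$
increase to $\ell_i$ by lower semicontinuity. In view of \eqref{dini}, we may assume that each $\ell_i$
is bounded by $K$ and is $K$-Lipschitz in each argument.

Fix an integer $k$ and $\epsilon>0$. By (a), there are intervals $I_1\supset I_2\supset\cdots$ with a
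common endpoint and empty intersection, such that $\sup_{F\in\GG}P_F(I_m)=1$ for all $m$. Choose
$G\in\GG$ with $P_G(I_1)>1-\epsilon$, and then $m$ with $P_G(I_1\setminus I_m)>1-\epsilon$. Repeat
this, starting from $I_m$. After $k$ rounds and a relabelling, we have disjoint intervals
$J_1<\cdots<J_k$ and $G_1,\ldots,G_k\in\GG$ with $P_{G_j}(J_j)>1-\epsilon$.

Let $C_j=((j-1)/k,j/k]$. For $F\in\FF_M$, the mixture $\tilde F=\sum_jP_F(C_j)G_j$ belongs to $\GG$.
Given $X_1,\ldots,X_{n+1}$ from $F$ and independent uniform variables $U_1,\ldots,U_{n+1}$, set
$\tilde X_l=G_j^{-1}(U_l)$ when $X_l\in C_j$. The $\tilde X_l$ are i.i.d.\ from $\tilde F$, and the
transformation does not involve $F$. Any estimator $d$ therefore defines a randomized estimator $d'$
through
$$d'\big((\omega,U),X,X_{n+1}\big)=d(\omega,\tilde X,\tilde X_{n+1}).$$

Outside an event of probability at most $(n+1)\epsilon+nM/k$, two things hold: $\tilde X_l\in J_j$
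whenever $X_l\in C_j$, and no sample point lies in the same $C_j$ as $X_{n+1}$. In that case, $X_{n+1}$
and $\tilde X_{n+1}$ have the same rank in their respective samples. If $X_{n+1}\in C_j$, we also have
$G_l(\tilde X_{n+1})\ge1-\epsilon$ for $l<j$ and $G_l(\tilde X_{n+1})\le\epsilon$ for $l>j$, so that
$|\tilde F(\tilde X_{n+1})-F(X_{n+1})|\le\epsilon+M/k$. Consequently,
$$R(d,\tilde F)\ge R(d',F)-K(n+2)(\epsilon+M/k),\qquad F\in\FF_M.$$
It follows that $V(\GG)\ge V(\FF_M)-K(n+2)(\epsilon+M/k)$. Let $k\to\infty$ and $\epsilon\to0$, and
then let $M\to\infty$. Theorem~\ref{thm-rate}(a) gives $V(\GG)\ge v$.

\medskip\noindent\emph{(b) implies (c).} Bregman losses are jointly lower semicontinuous.

\medskip\noindent\emph{(c) implies (a).} Suppose that (a) fails. Then every $x_0\in[-\infty,\infty]$
has an open interval neighbourhood in $[-\infty,\infty]$ such that each of its (at most two) parts $I$
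strictly on one side of $x_0$ satisfies $\sup_{F\in\GG}P_F(I)<1$. By compactness, finitely many of
these neighbourhoods cover $[-\infty,\infty]$. Cut $\RR$ at their finite endpoints and at the
corresponding finite points $x_0$. The interior of each resulting interval $J_j$ lies in one of the
parts $I$. As the members of $\GG$ have no atoms, there is $q<1$ with $P_F(J_j)\le q$ for all $j$ and
all $F\in\GG$. Hence $\alpha(F)\ge1-q^n$ on $\GG$. For every $n$ and every Bregman loss,
Theorem~\ref{thm-dom} now gives $\sup_{F\in\GG}R(\tilde d,F)<v$, so (c) fails. \qed

\end{document}
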